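# A Necessary and Sufficient Condition for Global Convergence of the Auxiliary Problem Method with a Large Parameter for Monotone Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the auxiliary problem method of Ferris and Mangasarian, with a fixed parameter $\gamma$, on a given solvable monotone affine variational inequality. We prove that, for all sufficiently large $\gamma$, the method converges from every feasible point if and only if two eigenvalue tests are passed: one by the problem itself and one by its homogeneous problem. The convergence is then $R$-linear. Cocoercivity, uniqueness of the solution, strict complementarity and boundedness of the feasible set are not assumed. If only the first test is passed, the radius of convergence around the solution set has exact order $\gamma$. The threshold for $\gamma$ depends on the data and is not explicit.

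**Mathematics Subject Classification:** 90C33, 65K15, 49J40

**Keywords:** monotone affine variational inequality, auxiliary problem method, global convergence, $R$-linear rate, recession cone

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ be positive semidefinite, not necessarily symmetric. The monotone affine variational inequality (MAVI) asks for $x^*\in X$ with

$$(x-x^*)^\top(Mx^*+q)\ge0\qquad\forall x\in X=\{x\mid Ax\ge b\}.\tag{1.1}$$

Sign constraints $x\ge0$, if present, are included among the rows of $A$. We assume throughout that the solution set $X^*$ is nonempty. The auxiliary problem method of Ferris and Mangasarian [5] fixes $\gamma>0$ and takes for $y^{k+1}$ the solution of

$$\min_{y\in X}\ (y-y^k)^\top(My+q)+\frac\gamma2\|y-y^k\|^2.\tag{1.2}$$

Yao [15] studied this method under the hypothesis $x^\top Mx=0\Rightarrow Mx=0$. We read this hypothesis on $\mathbb R^n$, since it is applied there to differences of feasible points. It is equivalent to cocoercivity, that is, $x^\top Mx\ge\tau\|Mx\|^2$ for some $\tau>0$. Yao's main theorem asserts global convergence for $\gamma>1/(2\tau)$, and a second theorem asserts an $R$-linear rate under a further norm condition.

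Cocoercivity is also the standard hypothesis in the theory of the auxiliary problem principle [1] and of projection methods; see Marcotte and Wu [10], Zhu and Marcotte [16], and [4]. In the affine case, linear rates then follow from the error bound of Robinson [11] and Luo and Tseng [9], as in Tseng [13]. Methods with an additional correction step solve every solvable MAVI [12]. Our question is which problems the uncorrected method solves.

Two works come closest to this question. Wang and Chizat [14] treat unconstrained min-max problems with an invertible Jacobian. They show that local exponential convergence of small-step gradient methods holds when no eigenvector of the skew part of the Jacobian lies in the kernel of its symmetric part. Holding and Lestas [8] treat projected saddle-point dynamics in continuous time. They show that the limit set is convex and that the motion on it is isometric and linear, within the smallest face containing the solutions, and they deduce a convergence criterion. The isometric structure of such limit sets goes back to Dafermos and Slemrod [2]. These results do not decide the global convergence of the constrained iteration with a fixed parameter. Indeed, Example 3.2 below is a problem whose continuous dynamics converge from every point, while (1.2) has unbounded orbits for every large $\gamma$.

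The missing ingredient is the homogeneous problem: find $x^*\in X_\infty$ with

$$(x-x^*)^\top Mx^*\ge0\qquad\forall x\in X_\infty=\{x\mid Ax\ge0\}.\tag{1.3}$$

Its solution set $X_\infty^*$ contains $0$. We call a problem *resonant* if it fails the eigenvalue test of Definition 2.1, which is of Hautus type [6]. Our main result, Theorem 3.3, is the following.

*For all sufficiently large $\gamma$, the method converges from every feasible point if and only if neither (1.1) nor (1.3) is resonant. In that case the convergence is $R$-linear.*

Thus cocoercivity is replaced by a condition that cannot be weakened for any individual problem. Moreover, if (1.3) is resonant and (1.1) is not, the radius of convergence has exact order $\gamma$. We do not obtain an explicit threshold for $\gamma$, so for cocoercive $M$ the bound $1/(2\tau)$ remains the more precise statement about the parameter. Remark 2.2 gives a restart rule that needs no knowledge of the threshold.

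We use the following notation. The Euclidean norm is $\|\cdot\|$, and $S=(M+M^\top)/2$. The matrix $A_{\mathcal I}$ consists of the rows of $A$ with indices in $\mathcal I$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $(M,q,A,b)$ and, once it has been fixed, on the parameter $T$ of Lemma 2.5. They never depend on $\gamma$, on the starting point or on the iteration index. Unless stated otherwise, $\gamma$ is large in terms of the data and of the parameters already fixed.

We also use Hoffman's lemma [7]: if a system of linear equations and inequalities is consistent, the distance from any point to its solution set is at most a constant times the violation at that point. The constant depends only on the coefficient matrix.

## 2 Algorithm and Convergence

Write $G(y^k)$ for the unique solution of (1.2).

**Algorithm 2.1**

Step 1. Choose $\gamma>0$ and $y^0\in X$, and set $k=0$.

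Step 2. Compute $y^{k+1}=G(y^k)$.

Step 3. Increase $k$ by one and return to Step 2.

Put
$$h=1/\gamma,\qquad H=I+2hS,\qquad \|x\|_h^2=x^\top Hx,\qquad \Delta^k=y^k-y^{k-1},\qquad s^k=Ay^k-b.$$
The optimality conditions of (1.2) are

$$\gamma H\Delta^k+My^{k-1}+q=A^\top\lambda^k,\qquad \lambda^k\ge0,\quad s^k\ge0,\quad(\lambda^k)^\top s^k=0.\tag{2.1}$$

Thus $G(y)$ is the projection of $y-hH^{-1}(My+q)$ onto $X$ in the norm $\|\cdot\|_h$, and the fixed points of $G$ are the solutions of (1.1). Since $x^\top Mx\ge0$,

$$\|x-hH^{-1}Mx\|_h^2\le(1+Ch^2)\|x\|_h^2,\qquad\|G(y)-G(y')\|_h\le(1+Ch^2)\|y-y'\|_h.\tag{2.2}$$

Also $\|x\|\le\|x\|_h\le(1+Ch)\|x\|$, and $Hx=x$ on $\ker S$.

Many arguments apply to both (1.1) and (1.3). We therefore choose one of them as the *reference problem*, with data $(\tilde q,\tilde b)$, solution set $\tilde X^*$ and iteration map $\tilde G$. We set $\chi=0$ if it is (1.1) and $\chi=1$ if it is (1.3). The symbols $G$, $y^k$, $\lambda^k$, $s^k$ always refer to (1.1).

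A *KKT pair* of the reference problem is a pair $(x,\lambda)$ with $Mx+\tilde q=A^\top\lambda$, $\lambda\ge0$, $s=Ax-\tilde b\ge0$ and $\lambda^\top s=0$. Define
$$\mathcal I=\{i\mid s_i=0\text{ for every KKT pair}\},\qquad\mathcal J=\{i\mid\lambda_i>0\text{ for some KKT pair}\}.$$
Two KKT pairs satisfy $0\le(x-x')^\top M(x-x')=-\lambda^\top s'-\lambda'^\top s\le0$. Hence $S(x-x')=0$ and $\mathcal J\subseteq\mathcal I$, and the KKT pairs form the polyhedron

$$Mx+\tilde q=A^\top\lambda,\qquad Ax\ge\tilde b,\quad A_{\mathcal I}x=\tilde b_{\mathcal I},\qquad\lambda\ge0,\quad\lambda_{\mathcal J^c}=0.\tag{2.3}$$

By convexity we may fix a KKT pair $(\hat p,\hat\lambda)$ with positive slacks outside $\mathcal I$ and positive multipliers on $\mathcal J$.

**Definition 2.1** The reference problem is *resonant* if there are a real number $\omega\ne0$ and complex vectors $z\ne0$ and $\mu$ such that
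$$A_{\mathcal I}z=0,\qquad Mz-A_{\mathcal J}^\top\mu=\mathrm i\omega z.$$

**Assumption 2.1** Neither (1.1) nor (1.3) is resonant.

A vector $z$ as in Definition 2.1 satisfies $\bar z^\top Mz=\mathrm i\omega\|z\|^2$, so $Sz=0$. If $M$ were cocoercive, this would give $Mz=0$, a contradiction. Hence the hypothesis of [15] implies Assumption 2.1.

Let $P$ be the orthogonal projector onto $\ker A_{\mathcal J}$, and let $Q=PMP$. Define
$$\mathcal N=\{\xi\mid A_{\mathcal I}Q^j\xi=0,\ SQ^j\xi=0\ \text{ for all }j\ge0\}.$$
This subspace is $Q$-invariant, and $\xi^\top Q\xi=0$ on it. Hence the matrix $R$ that equals $Q$ on $\mathcal N$ and $0$ on $\mathcal N^\perp$ is skew-symmetric.

The reference problem is resonant exactly when $R\neq0$. Indeed, a vector $z$ as in Definition 2.1 satisfies $Qz=\mathrm i\omega z$ and has its real and imaginary parts in $\mathcal N$. Conversely, an eigenvector of $R$ with a nonzero eigenvalue satisfies Definition 2.1.

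Let $E$ be the range of $R$, and let $P_E$ be the orthogonal projector onto $E$. Put
$$B=-R^2,\qquad\zeta(x)=P_E(x-\hat p),\qquad O_tx=\hat p+e^{-tR}(x-\hat p).$$
The matrix $B$ is positive definite on $E$. By (2.3), the difference of two solutions lies in $\ker A_{\mathcal I}\cap\ker S\cap\ker Q$, and hence in $\mathcal N\cap\ker R$. So $\zeta$ vanishes on $\tilde X^*$, and the isometries $O_t$ fix every solution.

Finally, let $\Omega_0$ be the polyhedron of all $x$ for which some $\lambda$ satisfies

$$x-\hat p\in\mathcal N,\quad Ax\ge\tilde b,\quad\lambda\ge0,\quad\lambda_{\mathcal J^c}=0,\quad Mx+\tilde q-A^\top\lambda=R(x-\hat p),\tag{2.4}$$

and let
$$\Omega=\{x\mid O_tx\in\Omega_0\ \text{ for all }t\in\mathbb R\}.$$
The set $\Omega$ is closed, convex and $O_t$-invariant. It is the affine counterpart of the limit set in [8]. Comparing (2.3) with (2.4) gives $\tilde X^*=\Omega_0\cap\{\zeta=0\}\subseteq\Omega$. In particular, $\Omega=\tilde X^*$ if the reference problem is not resonant. When $\chi=1$, we have $\zeta(x)=P_Ex$, and $\Omega_0$ and $\Omega$ are convex cones.

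We begin with estimates that hold for every MAVI.

**Lemma 2.1** *Let $p$ solve (1.1) with $q$ replaced by $q-e$, with multiplier $\lambda^*$ and slack $s^*$. Let $y^0\in X$, $4\gamma\le N\le\gamma^2$ and $d\ge\|y^0-p\|+Nh\|e\|$. Put*
$$D_k=(y^k-p)^\top S(y^k-p)+(s^*)^\top\lambda^k+(\lambda^*)^\top s^k\ge0.$$
*Then:*

*(a) $\|y^k-p\|\le Cd$ for $0\le k\le N$;*

*(b) $\sum_{k=1}^N(\|\Delta^k\|^2+hD_k)\le Cd^2$;*

*(c) $\|\Delta^k\|\le Chd$ for $4\gamma\le k\le N$.*

**Proof.** Put $x^k=y^k-p$. The projection formula gives $\|G(p)-p\|_h\le h\|e\|$. By (2.2),
$$\|x^k\|_h\le(1+Ch^2)\|x^{k-1}\|_h+h\|e\|.$$
Since $Nh^2\le1$, (a) follows.

By (2.1),
$$\gamma H\Delta^k+Mx^{k-1}+e=A^\top(\lambda^k-\lambda^*).\tag{2.5}$$
Taking the inner product with $2hx^k$ gives
$$\|x^k\|_h^2-\|x^{k-1}\|_h^2+\|\Delta^k\|_h^2+2hD_k=2h(x^k)^\top M\Delta^k-2he^\top x^k.$$
The right side is at most $\frac12\|\Delta^k\|^2+Ch^2d^2+Ch\|e\|d$. Summation proves (b).

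For (c), put $g_k=(\lambda^*)^\top s^k\le D_k$. Take the inner product of (2.5) with $\Delta^k$ and use $(\lambda^k)^\top(s^k-s^{k-1})\le0$. This gives $\gamma\|\Delta^k\|^2\le g_{k-1}-g_k+Cd\|\Delta^k\|$, so
$$\gamma\|\Delta^k\|^2\le2(g_{k-1}-g_k)+Chd^2.$$
Let $m=\lceil\gamma\rceil$. By (b), $g_j\le Cd^2$ for some $1\le j\le m$. Summing over $j<k\le j+m$, we find an index $k\le2m\le4\gamma$ with $\|\Delta^k\|\le Chd$. By (2.2), this bound persists up to the index $N$. □

Fix a polytope $X_c$ such that $X=X_c+X_\infty$.

**Lemma 2.2** *(a) For every $\tilde p\in X^*_\infty$ there are $p$ and $e$ with $\|p-\tilde p\|+\|e\|\le C$ such that $p$ solves (1.1) with $q$ replaced by $q-e$.*

*(b) Every point of $X^*$ is within distance $C$ of $X_\infty^*$.*

**Proof.** (a) The linear function $x\mapsto(M\tilde p)^\top x$ is nonnegative on $X_\infty$ and vanishes at $\tilde p$. Let $x_c$ minimize it over $X_c$. Then $p=x_c+\tilde p$ minimizes it over $X$. With $e=Mx_c+q$ we have $Mp+q-e=M\tilde p$, as required.

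(b) The polyhedron (2.3) for (1.1) is the sum of a polytope and its recession cone. That cone consists of KKT pairs of (1.3). □

**Lemma 2.3** *The following hold for either reference problem.*

*(a) If $w\in\Omega$, then $w-\zeta(w)\in\tilde X^*$.*

*(b) There is $r>0$ such that $\hat p+z\in\Omega$ for all $z\in E$ with $\|z\|\le r$. Moreover, every $p\in\tilde X^*$ is within distance $C$ of a point $p'\in\tilde X^*$ such that $p'+z\in\Omega$ for all these $z$.*

*(c) For every $x$,*
$$\operatorname{dist}(x,\Omega)\le C(1+\|\zeta(x)\|)\sup_t\operatorname{dist}(O_tx,\Omega_0).$$
*If $\chi=1$, the factor $1+\|\zeta(x)\|$ may be omitted.*

*(d) For every $\gamma>0$ and $w\in\Omega$, the point $w^-=\hat p+(I-hR)^{-1}(w-\hat p)$ lies in $\Omega$, and $\tilde G(w^-)=w$.*

**Proof.** (a) The time averages of $O_tw$ converge to $w-\zeta(w)$. So this point lies in $\Omega_0\cap\{\zeta=0\}$.

(b) For $z\in E$ we have $PMz=Rz$. Hence $Mz-Rz=A^\top\Lambda z$, where $\Lambda$ is linear and $\Lambda z$ is supported on $\mathcal J$. By the choice of $(\hat p,\hat\lambda)$, the pair $(\hat p+z,\hat\lambda+\Lambda z)$ satisfies (2.4) for small $z$. Balls in $E$ centered at $0$ are invariant under $e^{-tR}$, which proves the first claim.

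Now write $p=p_c+v$, where $p_c$ lies in a fixed polytope and $v$ is a recession direction of the polyhedron $\tilde X^*$. Then $v$ is also a recession direction of the closed convex set $\Omega\supseteq\tilde X^*$. Take $p'=\hat p+v$.

(c) Let $\eta$ be the supremum and let $z=\zeta(x)$. Time averaging gives $\operatorname{dist}(x-z,\Omega_0)\le\eta$. Hoffman's lemma, applied to $\Omega_0\cap\{\zeta=0\}$, gives $p\in\tilde X^*$ with $\|x-z-p\|\le C\eta$.

Write $\Omega_0=\{x\mid g_i^\top x\le\beta_i\text{ for all }i\}$, with finitely many inequalities. Then $g_i^\top(p+e^{-tR}z)\le\beta_i+C\eta$ for all $i$ and $t$. If $g_i\perp E$, this holds without the term $C\eta$. Otherwise the point $p'$ of (b) satisfies $g_i^\top p'\le\beta_i-r\|P_Eg_i\|\le\beta_i-c$.

It follows that $(1-\theta)(p+z)+\theta p'\in\Omega$ for $\theta=\min\{1,C\eta/c\}$. This point is within $C(1+\|z\|)\eta$ of $x$. If $\chi=1$, we may first rescale $x$ so that $\|z\|\le1$.

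(d) We have $w^-=\int_0^\infty e^{-t}O_{-th}w\,dt\in\Omega$. Also $w-w^-=-hR(w^--\hat p)\in\ker S$. If $\lambda$ is a multiplier for $w^-$ in (2.4), then
$$\gamma H(w-w^-)+Mw^-+\tilde q=A^\top\lambda.$$
Since $\lambda$ is supported on $\mathcal J$ and $A_{\mathcal I}w=\tilde b_{\mathcal I}$, these are the optimality conditions for $w=\tilde G(w^-)$. □

The next lemma compares one step of the algorithm with a rotation in $\Omega$.

**Lemma 2.4** *Let $y\in X$, $w\in\Omega$ and $z=\zeta(w)$. Then*
$$\begin{aligned}\|G(y)-O_hw\|_h^2\le{}&(1+Ch^2)\|y-w\|_h^2+h^2(Bz)^\top(y-w)+Ch^3\|z\|^2\\&+C\chi\big(\|G(y)-y\|+h\|y-w\|+h\|z\|+h\big).\end{aligned}$$

**Proof.** Let $w^+=O_hw$, and let $v$ be its predecessor from Lemma 2.3(d), so that $\tilde G(v)=w^+$. Since $(I-hR)^{-1}e^{-hR}=I+\frac12h^2R^2+O(h^3)$, we have
$$v=w-\tfrac12h^2Bz+O(h^3\|z\|).$$
Put $x=y-v$ and $x^+=G(y)-w^+$. As $HBz=Bz$,
$$(1+Ch^2)\|x\|_h^2\le(1+Ch^2)\|y-w\|_h^2+h^2(Bz)^\top(y-w)+Ch^3\|z\|^2,$$
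with a larger constant on the right. If $\chi=0$, the lemma now follows from (2.2).

Let $\chi=1$. Let $f=A^\top\lambda$ and $f'=A^\top\lambda'$ be the right sides of the optimality conditions for $G(y)$ and $\tilde G(v)$. The point $G(y)$ minimizes $f^\top u$ over $u\in X$. Both $f$ and $f'$ are nonnegative on $X_\infty$, and $f'^\top w^+=0$. Therefore
$$(f-f')^\top x^+\le f^\top G(y)-f'^\top G(y)\le\min_{u\in X_c}f^\top u-\min_{u\in X_c}f'^\top u\le C\|f-f'\|.$$
With $x'=x-hH^{-1}Mx$ we have $H(x^+-x')=h(f-f'-q)$. Hence
$$\|x^+\|_h^2\le\|x'\|_h^2+2h(f-f'-q)^\top x^+\le(1+Ch^2)\|x\|_h^2+C(\|x^+-x\|+h\|x\|+h).$$
Finally, $\|x^+-x\|\le\|G(y)-y\|+Ch\|z\|$ and $\|x\|\le\|y-w\|+C\|z\|$. □

We now show that $\Omega$ attracts the iterates, uniformly in $\gamma$ and uniformly along the possibly unbounded solution set. Both directions of the main result rest on this fact.

**Lemma 2.5** *For all $\varepsilon,\rho>0$ there is $T_0\ge4$ with the following property. Let $T\ge T_0$, $\gamma\ge T^2$, $N=\lceil T\gamma\rceil$ and $y^0\in X$.*

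*(a) If $\chi=0$ and $\operatorname{dist}(y^0,X^*)\le\rho$, then $\operatorname{dist}(y^N,\Omega)\le\varepsilon\operatorname{dist}(y^0,X^*)$.*

*(b) If $\chi=1$, then $\operatorname{dist}(y^N,\Omega)\le\varepsilon\big(\operatorname{dist}(y^0,X^*_\infty)+T^2\big)$.*

**Proof.** Put $d=\operatorname{dist}(y^0,\tilde X^*)+\chi T^2$. We may assume $d>0$. It suffices to show that every sequence of admissible triples $(T,\gamma,y^0)$ with $T\to\infty$ has a subsequence along which $\operatorname{dist}(y^N,\Omega)=o(d)$. We suppress the sequence index.

Let $\tilde p\in\tilde X^*$ be nearest to $y^0$. Take $(p,e)=(\tilde p,0)$ if $\chi=0$, and take $(p,e)$ from Lemma 2.2(a) if $\chi=1$. In both cases the norms of $e$, $p-\tilde p$, $q-\tilde q$ and $b-\tilde b$ are $O(d/T)$, and Lemma 2.1 applies with $Cd$ in place of $d$.

*Step 1: identification of the index sets on average.* Let bars denote means over $1\le k\le N$. Averaging (2.1) gives
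$$\bar u:=M\bar y+q-A^\top\bar\lambda=(\gamma H-M)(y^0-y^N)/N=O(d/T).$$
Since $\bar u-e=M(\bar y-p)-A^\top(\bar\lambda-\lambda^*)$,
$$\bar\lambda^\top\bar s=(\bar y-p)^\top S(\bar y-p)+(s^*)^\top\bar\lambda+(\lambda^*)^\top\bar s-(\bar u-e)^\top(\bar y-p).$$
The first three terms are at most $\bar D$ by convexity. So Lemma 2.1 gives $\bar\lambda^\top\bar s=O(d^2/T)$, and $\min\{\bar\lambda_i,\bar s_i\}=o(d)$ for every $i$.

Pass to a subsequence on which $\mathcal K=\{i\mid\bar s_i\le\bar\lambda_i\}$ is fixed. Then $(\bar y,\bar\lambda)$ violates the system
$$Mx+\tilde q=A^\top\lambda,\qquad Ax\ge\tilde b,\quad A_{\mathcal K}x=\tilde b_{\mathcal K},\qquad\lambda\ge0,\quad\lambda_{\mathcal K^c}=0$$
by $o(d)$.

This system is consistent. If $\chi=1$, it is homogeneous. If $\chi=0$, the violation tends to zero because $d\le\rho$, and the right-hand sides for which a linear system is consistent form a closed set.

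Its solutions are KKT pairs. By Hoffman's lemma and (2.3), $\bar s_{\mathcal I}=o(d)$ and $\bar\lambda_{\mathcal J^c}=o(d)$. Together with Lemma 2.1(b), this shows that the nonnegative numbers
$$\theta_k=\frac1d\Big(\sum_{i\in\mathcal I}s_i^k+\sum_{i\notin\mathcal J}\lambda_i^k+\|S(y^k-p)\|\Big)$$
have mean $\bar\theta\to0$.

*Step 2: a limiting rotation.* Choose $\ell\to\infty$ with $\ell\le T/6$ and $\ell\bar\theta\to0$. By averaging over the integers $j\in[N/3,2N/3]$, we find one for which
$$h\sum_{|k-j|\le\ell\gamma}\theta_k\le C\ell\bar\theta\to0.\tag{2.6}$$
For these $k$, interpolate linearly the values $(y^k-\tilde p)/d$ at the times $(k-j)h$. By Lemma 2.1(a) and (c), the resulting curves are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a curve $\xi:\mathbb R\to\mathbb R^n$. By (2.6), $A_{\mathcal I}\xi(t)=0$ and $S\xi(t)=0$ for all $t$. In particular $P\xi=\xi$.

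Apply $P$ to (2.1). Since $P(M\tilde p+\tilde q)=0$ and $PA_{\mathcal J}^\top=0$,
$$\frac{PH\Delta^k}{d}+hPM\frac{y^{k-1}-\tilde p}{d}=h\big(O(\theta_k)+o(1)\big).$$
Summing over bounded time intervals and passing to the limit gives $\dot\xi=-Q\xi$. Repeated differentiation of $A_{\mathcal I}\xi=0$ and $S\xi=0$ shows that $\xi(t)\in\mathcal N$. Thus $\xi(t)=e^{-tR}\xi(0)$.

*Step 3: the point $y^j$ is close to $\Omega$.* Put $x=\tilde p+d\xi(0)$. Then $y^j=x+o(d)$ and $O_tx=\tilde p+d\xi(t)$.

Fix $t$ and $\sigma>0$. Let $x'=\tilde p+d\sigma^{-1}\int_t^{t+\sigma}\xi$, and let $\lambda'$ be the mean of $\lambda^k$ over $t<(k-j)h\le t+\sigma$. Over the same indices, the means of $y^k$ and $y^{k-1}$ are $x'+o(d)$, and the mean of $\gamma H\Delta^k$ is
$$d\,\frac{\xi(t+\sigma)-\xi(t)}\sigma+o(d)=-R(x'-\hat p)+o(d).$$
By (2.1) and (2.6), the pair $(x',\lambda')$ violates (2.4) by $o(d)$. Hoffman's lemma gives $\operatorname{dist}(x',\Omega_0)=o(d)$. Since $\|x'-O_tx\|\le C\sigma d$ and $\sigma$ is arbitrary, $\operatorname{dist}(O_tx,\Omega_0)=o(d)$.

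The functions $v\mapsto\operatorname{dist}(\tilde p+dv,\Omega_0)/d$ are $1$-Lipschitz, and they tend to zero pointwise on the bounded set $\xi(\mathbb R)$. So they tend to zero uniformly on that set. If $\chi=0$, then also $\|\zeta(x)\|\le C\rho$. In both cases Lemma 2.3(c) gives $\operatorname{dist}(y^j,\Omega)=o(d)$.

*Step 4: passage from $j$ to $N$.* Let $w\in\Omega$ be nearest to $y^j$, and put $w^k=O_{(k-j)h}w$. For $j\le k\le N$, the quantities $\|y^k-w^k\|$ and $\|\zeta(w^k)\|$ are $O(d)$. By Lemmas 2.4 and 2.1(c), one step increases $\|y^k-w^k\|_h^2$ by at most $C(h^2d^2+\chi hd)$. The total increase is at most $C(Thd^2+\chi Td)\le Cd^2/T$. Hence $\operatorname{dist}(y^N,\Omega)=o(d)$. □

From now on write $\delta(y)=\operatorname{dist}(y,X^*)$ and $\delta_0=\delta(y^0)$.

**Lemma 2.6** *Suppose that (1.3) is not resonant. For all large $\gamma$ and every $y^0\in X$ there is an index $k_1\le C\gamma(1+\delta_0)$ such that*
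$$\delta(y^k)\le C(1+\delta_0)\quad(k\le k_1),\qquad\|\Delta^k\|\le Ch\quad(k\ge k_1).$$

**Proof.** Take $\chi=1$, so that $\Omega=X_\infty^*$. Fix $T$ as in Lemma 2.5 for $\varepsilon=1/4$. The numbers $u_l=\operatorname{dist}(y^{lN},X_\infty^*)$ then satisfy $u_l\le4^{-l}u_0+T^2/3$. By Lemma 2.2(b), $u_0\le\delta_0+C$.

Apply Lemmas 2.1 and 2.2(a) to the $2N$ steps that follow $y^{lN}$. During these steps $\|y^k-y^{lN}\|\le C(u_l+1)$. During the last $N$ of them, and at $k=(l+1)N$, we also have $\|\Delta^k\|\le Ch(u_l+1)$.

Let $l_1$ be the least integer $l\ge0$ with $4^{-l}u_0\le1$, and take $k_1=(l_1+1)N$. The bound on $\Delta^k$ follows. So does the bound on $\delta(y^k)$, since $\sum_{l\le l_1}(u_l+1)\le C(1+\delta_0)$. □

**Theorem 2.1** *Suppose that (1.1) is not resonant. There are constants $\gamma_0,c,C>0$ such that, for $\gamma\ge\gamma_0$ and $y^0\in X$ with $\delta_0\le c\gamma$, Algorithm 2.1 converges to a solution $y^*$, and*
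$$\|y^k-y^*\|\le C\exp(C\delta_0-ck/\gamma)\qquad(k\ge0).\tag{2.7}$$
*Under Assumption 2.1, the same conclusion holds for every $y^0\in X$.*

**Proof.** Take $\chi=0$, so that $\Omega=X^*$. Fix $T$ as in Lemma 2.5 for $\varepsilon=1/4$ and $\rho=1$. Then
$$\delta(G^N(y))\le\delta(y)/4\qquad\text{if }y\in X,\ \delta(y)\le1.\tag{2.8}$$
If $y\in X$ and $\delta(y)>1$, let $y'\in X$ be the point at distance $\delta(y)-1$ from $y$ on the segment from $y$ to its nearest solution. By (2.8),
$$\delta(G^N(y))\le\|G^N(y)-G^N(y')\|+1/4.\tag{2.9}$$
By (2.2), the map $G^N$ is $(1+C_1h)$-Lipschitz in the Euclidean norm, for a constant $C_1$. Consequently
$$\delta(G^N(y))\le\delta(y)-1/2\tag{2.10}$$
whenever $1<\delta(y)\le\gamma/(4C_1)$.

Under Assumption 2.1, we claim that (2.10) also holds at every iterate $y=y^k$ with $k\ge k_1$ and $\delta(y^k)>1$, where $k_1$ is given by Lemma 2.6. Rewrite (2.1) as
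$$y^i+h(My^i+q-A^\top\lambda^i)=y^{i-1}+(I+hM-H)\Delta^i.$$
For two orbits, subtract these identities and take the inner product with $y^i-y'^i$. Monotonicity of $M$ and complementarity give
$$\|y^i-y'^i\|\le\|y^{i-1}-y'^{\,i-1}\|+Ch(\|\Delta^i\|+\|\Delta'^i\|).$$
Over the $N$ steps from $y$, Lemma 2.6 gives $\sum\|\Delta^i\|\le C$. Over the $N$ steps from $y'$, Lemma 2.1(b) gives $\sum\|\Delta'^i\|\le C\sqrt N$. Therefore
$$\|G^N(y)-G^N(y')\|\le\delta(y)-1+C\sqrt h,$$
and (2.9) proves the claim for large $\gamma$.

In both situations of the theorem, (2.10) now yields an index $k_2\le C\gamma(1+\delta_0)$ with $\delta(y^{k_2})\le1$. Moreover $\delta(y^k)\le C(1+\delta_0)$ for $k\le k_2$. Here we use that Lemma 2.1(a), with $e=0$, gives
$$\|y^{k+i}-y^k\|\le C\delta(y^k)\qquad(0\le i\le N).$$
This estimate and (2.8) show that the sequence converges to some $y^*\in X^*$, with $\|y^k-y^*\|\le C4^{-(k-k_2)/N}$ for $k\ge k_2$. They also give $\|y^k-y^*\|\le C(1+\delta_0)^2$ for $k\le k_2$. These two bounds imply (2.7). □

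**Remark 2.1** Resonance can be decided by a finite computation. One KKT pair $(p,\lambda^*)$, with slack $s^*$, can be found by convex quadratic programming. All KKT pairs are then described by the linear conditions
$$Mx+\tilde q=A^\top\lambda,\qquad s,\lambda\ge0,\qquad S(x-p)=0,\qquad\lambda^\top s^*+s^\top\lambda^*=0.$$
Linear programming gives $\mathcal I$ and $\mathcal J$, and Gaussian elimination decides whether $R=0$.

**Remark 2.2** Run Algorithm 2.1 with $\gamma=1$. Whenever $\|\Delta^{k+1}\|>\gamma e^{-k/\gamma^2}$, double $\gamma$ and restart from $y^0$ with $k=0$. If (1.1) is not resonant, (2.7) shows that only finitely many restarts occur. The steps of the last run decay geometrically, so that run converges $R$-linearly to a solution.

## 3 Divergence and Radius of Convergence

Resonance gives local instability at once. This does not exclude global convergence, since an orbit could spiral away from one solution, meet the constraints, and settle at another. To rule this out we construct a function that increases along the iterates. It is a Moreau envelope of the rotational energy. The use of such an envelope as a potential is borrowed from Davis and Drusvyatskiy [3], and the instability argument is of Chetaev's type.

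Suppose that the reference problem is resonant. Put $a(y)=\|\zeta(y)\|$ and $\eta(y)=\operatorname{dist}(y,\Omega)$. For $0<\alpha\le1/(4\|B\|)$, define
$$\Phi(y)=\max_{w\in\Omega}\big\{\alpha\,\zeta(w)^\top B\zeta(w)-\|y-w\|_h^2\big\}.$$
The function being maximized is strongly concave, so the maximum is attained.

**Lemma 3.1** *There are $\alpha$ as above, $\varepsilon_0\in(0,1/4]$, $c_1\in(0,1]$ and $c_2>0$ such that the following holds for large $\gamma$. If $y\in X$, $a=a(y)>0$ and $\eta(y)\le\varepsilon_0a$, then*
$$c_1a^2\le\Phi(y)\le a^2.\tag{3.1}$$
*If in addition $\chi=1$ or $a\le r/4$, then*
$$\Phi(G(y))\ge\Phi(y)+c_2h^2a^2-C\chi\big(\|G(y)-y\|+ha+h\big).\tag{3.2}$$

**Proof.** Let $w$ be the maximizer, let $z=\zeta(w)$, and let $\pi$ be the Euclidean projection of $y$ onto $\Omega$. Differences of points of $\Omega$ lie in $\ker S$. So the optimality condition is
$$(\alpha Bz+y-w)^\top(w'-w)\le0\qquad\forall w'\in\Omega.\tag{3.3}$$
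Thus $w$ is the projection of $y+\alpha Bz$ onto $\Omega$, and $\|w-\pi\|\le\|z\|/4$. It follows that $\|y-w\|\le(a+\|z\|)/4$, and hence
$$a/2\le\|z\|\le2a,\qquad\|y-w\|\le a.$$
This gives the upper bound in (3.1). Testing the maximum at $\pi$ gives $\Phi(y)\ge(c\alpha-C\varepsilon_0^2)a^2$. This is the lower bound once $\varepsilon_0$ is small relative to $\alpha$.

We next bound $\|y-w\|$ from below by choosing $w'$ in (3.3).

- If $\chi=1$, take $w'=w+\hat p+rz/\|z\|$. This point lies in the convex cone $\Omega$.
- If $\chi=0$ and $a\le r/4$, then $\|z\|\le r/2$. Take $w'=p'+rz/\|z\|$, where $p'$ corresponds to the solution $w-z$ in Lemma 2.3(b).

In both cases $\|w'-w\|\le C$ and $(Bz)^\top(w'-w)\ge c\|z\|$. Hence
$$\|y-w\|\ge c\alpha a.\tag{3.4}$$

Taking $w'=\pi$ in (3.3) gives $\alpha(Bz)^\top(w-\pi)\ge\|y-w\|^2-\varepsilon_0a^2$. Therefore
$$\alpha(Bz)^\top(w-y)\ge\|y-w\|^2-2\varepsilon_0a^2.$$
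Now test the maximum defining $\Phi(G(y))$ at $O_hw$. The first term of the maximized function is unchanged by $O_h$. By Lemma 2.4,
$$\begin{aligned}\Phi(G(y))-\Phi(y)\ge{}&h^2\Big[\Big(\frac1\alpha-C\Big)\|y-w\|^2-\frac{2\varepsilon_0}\alpha a^2-Cha^2\Big]\\&-C\chi\big(\|G(y)-y\|+ha+h\big).\end{aligned}$$
The constants $c,C$ in this proof do not depend on $\alpha$ or $\varepsilon_0$. Choose first $\alpha$, then $\varepsilon_0$, and then $h$ small. By (3.4), the bracket is at least $c_2a^2$ for some $c_2>0$. □

Below we abbreviate $a_k=a(y^k)$, $\eta_k=\eta(y^k)$ and $\Phi_k=\Phi(y^k)$.

**Theorem 3.1** *Suppose that (1.3) is resonant. For every sufficiently large $\gamma$ there is $y^0\in X$ with $\|y^0\|\le C\gamma$ such that $\|y^k\|\to\infty$ at least geometrically.*

**Proof.** Take $\chi=1$ and put $\kappa=2/\sqrt{c_1}$. Fix $T$ as in Lemma 2.5 for $\varepsilon=\varepsilon_0/(6\kappa)$. Let $L\ge2$ be a constant, to be chosen below independently of $\gamma$. Fix $z\in E$ with $\|z\|=r$ and $x_c\in X$, and put
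$$w^0=\frac{L\gamma}r(\hat p+z)\in\Omega,\qquad y^0=x_c+w^0\in X.$$

We first treat the initial $N$ steps. For large $\gamma$, Lemmas 2.1 and 2.2(a) apply with $d=2L\gamma$. Summing the estimate of Lemma 2.4, and using $\sum_{k\le N}\|\Delta^k\|\le C\sqrt N\,d$, we obtain
$$\|y^k-O_{kh}w^0\|^2\le C\big(1+Nh^2d^2+Nhd+\sqrt N\,d\big)=o(\gamma^2)\qquad(k\le N)$$
as $\gamma\to\infty$. So $a_k=(1+o(1))L\gamma$ and $\eta_k=o(\gamma)$, uniformly for $k\le N$.

We prove by induction on $l\ge N$ that
$$\eta_k\le\varepsilon_0a_k\quad(0\le k\le l),\qquad0<\Phi_N\le\Phi_{N+1}\le\dots\le\Phi_l.\tag{3.5}$$
This holds for $l=N$. Assume it for $l$.

By (3.1) and the estimate for the initial steps, $a_k\le\kappa a_l$ for all $k\le l$. In particular,
$$\kappa a_l\ge L\gamma/2\ge T^2.$$
By Lemma 2.3(a),
$$\operatorname{dist}(y^k,X_\infty^*)\le a_k+2\eta_k\le2\kappa a_l\qquad(k\le l).$$
Apply Lemmas 2.1(c) and 2.2(a) to the $\lceil4\gamma\rceil$ steps ending at $y^{l+1}$. They give $\|\Delta^{l+1}\|\le Cha_l$, with $C$ independent of $L$. Hence $a_{l+1}\ge a_l/2$, and Lemma 2.5(b) gives
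$$\eta_{l+1}\le\varepsilon(2\kappa a_l+T^2)\le3\kappa\varepsilon a_l\le\varepsilon_0a_{l+1}.$$

By (3.2), $\Phi_{l+1}\ge\Phi_l+c_2h^2a_l^2-C_2ha_l$, where $C_2$ is independent of $L$. Choose $L\ge4\kappa C_2/c_2$. Since $ha_l\ge L/(2\kappa)$,
$$\Phi_{l+1}\ge\Phi_l+\tfrac12c_2h^2a_l^2\ge(1+\tfrac12c_2h^2)\Phi_l.$$
This completes the induction. Finally, $\|y^l\|^2\ge a_l^2\ge\Phi_l$, and $\Phi_l$ grows geometrically. □

**Theorem 3.2** *Suppose that (1.1) is resonant.*

*(a) For every $\gamma>0$, there are orbits that start arbitrarily close to $\hat p$ and reach distance $r$ from $X^*$.*

*(b) Suppose also that (1.3) is not resonant. Then, for every sufficiently large $\gamma$, there are orbits that start arbitrarily close to $\hat p$ and satisfy $\liminf_k\delta(y^k)\ge c$. These orbits do not converge.*

**Proof.** Take $\chi=0$.

(a) Let $z\in E$ with $\|z\|\le r$. By Lemma 2.3(d), $G^l$ maps $\hat p+(I-hR)^{-l}z$ to $\hat p+z$. These starting points are feasible and tend to $\hat p$ as $l\to\infty$, because $R$ is skew-symmetric and invertible on $E$. Also $\delta(\hat p+z)=\|z\|$.

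(b) We first show that $\zeta$ is bounded on $\Omega$. Fix a large $\gamma$ and let $w\in\Omega$. Start the algorithm at $\hat p+(I-hR)^{-l}(w-\hat p)\in\Omega$. By Lemma 2.3(a), this point is within $\|\zeta(w)\|$ of $X^*$, for every $l$. Moreover $y^l=w$ and $\Delta^l=-hR\zeta(y^{l-1})$. For large $l$, Lemma 2.6 gives $\|\Delta^l\|\le Ch$. Hence $\|\zeta(y^{l-1})\|\le C$, and so $\|\zeta(w)\|\le C$.

Choose $\rho$ such that $\|\zeta\|\le\rho-1$ on $\Omega$. Put
$$a_*=\sqrt{c_1}\,r/8,\qquad\eta_*=\min\{1,\varepsilon_0a_*/2\}.$$
Fix $T$ as in Lemma 2.5 for this $\rho$ and $\varepsilon=\eta_*/\rho$. Start at $y^0=\hat p+z$, where $z\in E$ and $\|z\|=r/8$.

For large $\gamma$ we have $\|(I-hR)^kz\|\le r$ for $k\le N$. By Lemma 2.3, $y^k=\hat p+(I-hR)^kz\in\Omega$ for these $k$. If $\eta_k\le\eta_*$, then $\delta(y^k)\le\rho$, and Lemma 2.5(a) gives $\eta_{k+N}\le\eta_*$. By induction, $\eta_k\le\eta_*$ and $\delta(y^k)\le\rho$ for all $k$.

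The explicit formula for $k\le N$, and Lemma 2.1(c) for $k>N$, now give $\|\Delta^k\|\le Ch\le a_*/2$ for all $k$.

Suppose that $l$ is the first index with $a_l<a_*$. Let $j<l$ be the last index before $l$ with $a_j\ge r/8$. For $j\le k\le l$ we then have $a_*/2\le a_k\le r/4$, and so $\eta_k\le\varepsilon_0a_k$. Lemma 3.1 gives
$$a_l^2\ge\Phi_l\ge\Phi_j\ge c_1r^2/64=a_*^2,$$
a contradiction. Hence $\delta(y^k)\ge a_k\ge a_*$ for all $k$.

A limit of the sequence would be a fixed point of $G$, so no limit exists. By the proof of (a), $y^0$ is reached from points arbitrarily close to $\hat p$. □

Define the *radius of convergence* $\varrho(\gamma)$ as the supremum of all $\rho\ge0$ such that Algorithm 2.1 converges from every $y^0\in X$ with $\delta(y^0)\le\rho$.

**Theorem 3.3** *For a solvable MAVI (1.1), the following statements are equivalent.*

*(i) Assumption 2.1 holds.*

*(ii) For every sufficiently large $\gamma$, Algorithm 2.1 converges $R$-linearly to a solution from every $y^0\in X$.*

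*(iii) There are arbitrarily large $\gamma$ for which Algorithm 2.1 converges from every $y^0\in X$.*

*More precisely, the following holds for all sufficiently large $\gamma$.*

| | (1.3) not resonant | (1.3) resonant |
|---|---|---|
| **(1.1) not resonant** | $\varrho(\gamma)=\infty$ | $c\gamma\le\varrho(\gamma)\le C\gamma$ |
| **(1.1) resonant** | $\varrho(\gamma)=0$ | $\varrho(\gamma)\le C\gamma$, and $X^*$ is unstable |

**Proof.** Theorem 2.1 gives the upper left entry and the lower bound $c\gamma$. Theorem 3.1 gives both upper bounds $C\gamma$. Theorem 3.2 gives the lower left entry and the instability. Thus (i) implies (ii), which clearly implies (iii). If (i) fails, then $\varrho(\gamma)<\infty$ for all large $\gamma$, so (iii) fails. □

When both problems are resonant, we have not determined whether $\varrho(\gamma)=0$. The equivalence does not depend on this point.

**Remark 3.1** The proofs use only three properties of $H$: it is symmetric, $I\preceq H\preceq(1+Ch)I$, and $Hx=x$ on $\ker S$. All the theorems therefore hold as well for $H=I$, which is the basic projection method with step size $1/\gamma$.

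In the following examples, $\mathbf 1$ is the vector of ones and $e_i$ is the $i$th unit vector.

**Example 3.1** Let $n\ge3$ and $M=e_1e_1^\top+K$, where $K_{i+1,i}=1$, $K_{i,i+1}=-1$, and the other entries of $K$ vanish. Let $X=\mathbb R^n_+$ and $q=-M\mathbf 1$. The matrix $M$ is not cocoercive, since $e_2^\top Me_2=0$ and $Me_2\ne0$. Its symmetric part has rank one.

The point $\mathbf 1$ solves (1.1), so $\mathcal I=\mathcal J=\emptyset$. A vector $z$ as in Definition 2.1 would satisfy $z_1=0$ and $Mz=\mathrm i\omega z$. Reading this equation row by row gives $z=0$.

A solution of (1.3) satisfies $x_1=0$, $x\ge0$ and $Mx\ge0$, which likewise gives $x=0$. So $\mathcal I$ contains every index for (1.3), and that problem is not resonant either. The method therefore converges globally and $R$-linearly for all large $\gamma$.

**Example 3.2** Let $X=\mathbb R^3_+$, $q=\mathbf 1$ and
$$M=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$
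The only solution of (1.1) is $0$, so (1.1) is not resonant. Along the projected dynamics in continuous time,
$$\frac{d}{dt}\tfrac12\|x\|^2=-\mathbf 1^\top x\le-\|x\|,$$
so every trajectory reaches the solution in finite time.

However, $\mathbf 1$ solves (1.3), and $M$ has the eigenvalue $\mathrm i\sqrt3$. Hence (1.3) is resonant. For every large $\gamma$, Algorithm 2.1 has unbounded orbits, and its radius of convergence has exact order $\gamma$.

Adding the constraint $\mathbf 1^\top x\le1$ keeps the solution and makes $X_\infty=\{0\}$. Global convergence for large $\gamma$ is then restored, although $M$ is skew-symmetric.
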